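# Honest and adaptive $L^p$-confidence balls in regression with long-range dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study confidence balls in fixed-design regression with stationary Gaussian errors. The error variance is known, and the covariances decay like $m^{-\alpha}$, $0<\alpha<1$, but are otherwise unknown. Coverage is required for every regression function, and distance is measured in $L^p$, $1\le p<\infty$, at the design points. We determine the exact order of the optimal radius on Besov classes $\mathcal B^s_{\pi,r}$ with $\pi<\infty$ and $s>\max(1/2,1/\pi)$. One procedure, based on Hermite polynomials of the residuals, attains it for all $p$ without knowledge of $s$, $\pi$ or $\alpha$. The matching lower bound holds near any error law whose spectral density is at least of order $|\lambda|^{\alpha-1}$. In contrast with independent errors, the radius can shrink at the minimax rate of estimation on all these classes at once. This happens if and only if $\alpha\le 1/(2\lceil p/2\rceil)$. When the spectral density is known and of exact order $|\lambda|^{\alpha-1}$, the condition becomes $\alpha\le1/\max(p,2)$.

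**Key words and phrases:** Adaptation, Besov classes, confidence sets, correlated data, Hermite polynomials, honest coverage, long range dependence, loss estimation, $L^p$ loss, moment matching, non-parametric regression.

## 1 Introduction

The effect of long-range dependence (LRD) on the accuracy of curve estimation is well documented. For quadratic loss see Hall and Hart (1990), Wang (1996) and Johnstone (1999). Kulik and Raimondo (2009) treated $L^p$ losses and Gaussian errors with unit variance and covariances $\rho_m\sim Lm^{-\alpha}$. They showed that wavelet thresholding, tuned with $\alpha$ and $L$, converges in the dense phase at the rate $n^{-\gamma}$, up to logarithms, where
$$\gamma=\frac{\alpha s}{2s+\alpha}.\tag{1.1}$$
Since the smoothness $s$ is unknown, such a result does not tell the statistician how large the error actually is. Reading the error from the data looks especially difficult here, because correlated noise is easily mistaken for signal; see Opsomer, Wang and Yang (2001).

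Even with independent errors there is a fundamental obstruction. An $L^2$ ball which covers every function cannot have radius of smaller order than $n^{-1/4}$ (Li (1989), Baraud (2004)). If coverage is required only for smoothness $s_0$, adaptation stops at $2s_0$ (Cai and Low (2006), Robins and van der Vaart (2006), Bull and Nickl (2013)). Carpentier (2013) found the corresponding limits for $L^p$ balls.

We show that sufficiently strong memory removes this obstruction, and we find exactly how strong it must be. The $p$th power of the optimal radius is of order $n^{-\Gamma}$, where $\Gamma$ is obtained by evaluating $\min(p\gamma,1/2)$ at the *even integers* $p=0,2,4,\dots$ and interpolating linearly. Hence coverage of all functions is compatible with adaptation to all $s>\max(1/2,1/\pi)$ if and only if $2\lceil p/2\rceil\,\alpha\le1$. The rounding to an even integer is the price of not knowing the correlations: it disappears when they are known. Our main tool is an inequality which evaluates, from the residuals alone, the loss of every dyadic piecewise polynomial fit, however that fit was chosen.

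Several ingredients have a history. Unbiased estimation of even powers, and the special role of even exponents, appear for independent errors in Lepski, Nemirovski and Spokoiny (1999) and Carpentier (2013). Lower bounds by moment matching go back to the first of these papers and to Cai and Low (2011). Carpentier and Verzelen (2019) hide a signal in an unknown noise variance; here the variance is known and is moved between frequencies. Selection of dyadic partitions follows Birman and Solomyak (1967) and Donoho (1997). For quadratic loss, penalties suited to LRD were obtained by Caron, Dedecker and Michel (2021); see also Caron Parte, Dedecker and Michel (2026).

Section 2 sets up the model. Section 3 gives the construction and the rate results, first for unknown and then for known covariances. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Regression with LRD errors

We observe
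$$Y_i=f(i/n)+X_i,\qquad i=1,\dots,n,\qquad n=2^J,\ J\ge1,$$
where $(X_i)$ is a centred stationary Gaussian sequence with unit variance. The basic example is
$$\rho_m:=\mathrm EX_0X_m\sim Lm^{-\alpha},\qquad 0<\alpha<1,\ L>0.\tag{2.1}$$
Functions are identified with their values at the design points, and
$$\|g\|_p^p=\frac1n\sum_{i=1}^n|g_i|^p,\qquad \langle g,h\rangle=\frac1n\sum_{i=1}^ng_ih_i .$$

For $0\le j\le J$, let $\mathcal D_j$ be the partition of $\{1,\dots,n\}$ into $2^j$ consecutive cells of equal size. The same symbol is used for the corresponding dyadic intervals of $[0,1]$. For a cell $I$ of size $|I|\ge2$, the Haar contrast $\mathcal H_I(y)$ is the sum of $y$ over the left half of $I$ minus its sum over the right half, divided by $|I|$.

**Definition 2.1** *Let $B\ge2$ and $1/B\le\alpha\le1-1/B$. The class $\mathcal G(\alpha,B)$ consists of the centred stationary Gaussian laws with unit variance such that, for all $m\ge0$ and all cells of size at least two,*
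$$|\rho_m|\le B(1+m)^{-\alpha},\qquad \mathrm{Var}\,\mathcal H_I(X)\ge B^{-1}|I|^{-\alpha}.\tag{2.2}$$

Every law satisfying (2.1) belongs to $\mathcal G(\alpha,B)$ for large $B$. Indeed, $|I|^\alpha\mathrm{Var}\,\mathcal H_I(X)$ tends to $2L(2^\alpha-1)/\{(1-\alpha)(2-\alpha)\}$. It is positive for each cell size, because $\rho_m\to0$ makes all covariance matrices non-singular.

### 2.2 Besov classes

We write $\mathcal B^s_{\pi,r}(A)$ for the ball of radius $A>0$ in the Besov space on $[0,1]$, defined by moduli of smoothness as in DeVore and Lorentz (1993). Periodicity is not assumed. The ball is called *admissible* if
$$1\le\pi<\infty,\qquad 1\le r\le\infty,\qquad s>\max(1/2,1/\pi).$$
Its elements are taken to be continuous. The exponent $\gamma$ is always given by (1.1).

### 2.3 Honest confidence balls

An $L^p$ confidence ball is a pair $(\hat f,\hat R)$ computed from the data, possibly with randomisation. Fix $0<\beta<1/2$. The ball is *honest* over a class of error laws if
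$$\Pr\big(\|\hat f-f\|_p\le\hat R\big)\ge1-\beta\tag{2.3}$$
for every law in the class and **every** function $f$. Under a given error law, we write $\hat R=O_P(a_n)$ on a Besov ball if $\sup_f\Pr(\hat R>Ca_n)\to0$ as first $n\to\infty$ and then $C\to\infty$, the supremum being over the ball.

### 2.4 The Hermite criterion

The Hermite polynomials are defined by $e^{tx-t^2/2}=\sum_mH_m(x)t^m/m!$. For even $q\ge2$ put
$$W_q(g)=\frac1n\sum_{i=1}^nH_q(Y_i-g_i).$$
For deterministic $g$ this is an unbiased estimator of $\|f-g\|_q^q$, whatever the correlations.

Let $\mathcal S(K,D)$, $K\in\{1,2,4,\dots,n\}$, be the set of vectors which are polynomials of degree less than $D$ on each cell of some partition into at most $K$ dyadic cells. The cells may have different sizes. Define
$$\Delta_k(M)=\Big(\frac1M\sum_{m=1}^Mm^{-\alpha k}\Big)^{1/(2k)},\qquad \mathrm{pen}_{q,\alpha}(K)=\Delta_{q-1}(n/K)^q+\Delta_q(n)^q .\tag{2.4}$$
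When $\alpha q<1$ the penalty is of order $(K/n)^{\alpha q/2}$.

## 3 Confidence balls with correlated errors

### 3.1 A loss estimation approach

Our construction rests on the following inequality. It is uniform in $g$, so no sample splitting is needed.

**Theorem 3.1** *Let $q\ge2$ be even, $D\ge1$ and $0<\epsilon<1$. There is a constant $C=C(q,D,B,\epsilon)$ such that, for every $n$, every $f$ and every error law in $\mathcal G(\alpha,B)$, with probability at least $1-\epsilon$,*
$$\big|W_q(g)-\|f-g\|_q^q\big|\le\tfrac12\|f-g\|_q^q+C\,\mathrm{pen}_{q,\alpha}(K)\tag{3.1}$$
*simultaneously for all $K$ and all $g\in\mathcal S(K,D)$.*

The procedure has three steps. Its only inputs are $\beta$ and $B$.

**Memory parameter.** Let $M_0=2^{\lceil J/2\rceil}$, and let $\hat E$ be the average of $\mathcal H_I(Y)^2$ over the cells of size $M_0$. We take for $\hat\alpha$ the point of $[1/B,1-1/B]$ nearest to
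$$-\log(32B\hat E/\beta^2)\big/\log M_0 .$$

**Even exponents.** For each even $q\ge2$, let $\hat g_q$ minimise
$$W_q(g)+C(q,D,B,\beta2^{-q-D})\,\mathrm{pen}_{q,\hat\alpha}(K)\tag{3.2}$$
over $D\le n$, $K$ and $g\in\mathcal S(K,D)$. The minimum exists because $W_q$ is coercive. Let $\hat T_q$ be twice the positive part of the minimum, and put $\hat T_0=1$.

**Centre and radii.** Let $\hat f$ be the point of smallest Euclidean norm in
$$\bigcap_{q=2,4,\dots}\{g:\|g-\hat g_q\|_q^q\le\hat T_q\},$$
and let $\hat f=0$ if this set is empty. To $p\in[1,\infty)$ we attach
$$q=2\lceil p/2\rceil,\qquad t=(p-q+2)/2\in(0,1],\tag{3.3}$$
and we set $\hat R_p^{\,p}=2^p\,\hat T_{q-2}^{1-t}\,\hat T_q^{\,t}$.

### 3.2 Rate results with unknown covariances

With $q$ and $t$ as in (3.3), define
$$\Gamma(p,\gamma)=(1-t)\min\{(q-2)\gamma,\tfrac12\}+t\min\{q\gamma,\tfrac12\}.$$

**Theorem 3.2** *Let the error law belong to $\mathcal G(\alpha,B)$ for some unknown $\alpha\in[1/B,1-1/B]$. For every $n$ and every $f$,*
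$$\Pr\big(\|\hat f-f\|_p\le\hat R_p\ \text{ for all }1\le p<\infty\big)\ge1-\beta .$$
*For every $1\le p<\infty$, on every admissible Besov ball,*
$$\hat R_p^{\,p}=O_P\big(n^{-\Gamma(p,\gamma)}\big).$$

The lower bound needs very little uncertainty about the errors. Let $P$ be a law satisfying (2.1), with a spectral density $v$ such that
$$v(\lambda)\ge c|\lambda|^{\alpha-1},\qquad 0<|\lambda|\le1,\tag{3.4}$$
for some $c>0$. Fractional Gaussian noise is an example. Let $\mathcal N_\eta(P)$ be the set of centred stationary Gaussian laws with unit variance which satisfy (2.1) with the *same* $\alpha$ and $L$, and whose covariances differ from those of $P$ by at most $\eta(1+m)^{-\alpha}$ at each lag $m$.

**Theorem 3.3** *Assume (2.1) and (3.4). Fix $1\le p<\infty$, $\eta>0$, $\epsilon>0$ and an admissible Besov ball. There is $c>0$ such that every sequence of $L^p$ balls which is honest over $\mathcal N_\eta(P)$ satisfies, under $P$,*
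$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal B^s_{\pi,r}(A)}\Pr\big(\hat R^p\ge c\,n^{-\Gamma(p,\gamma)}\big)\ge1-2\beta-\epsilon .$$

**Corollary 3.1** *Let $P$ satisfy (2.1) and (3.4), let $B$ be sufficiently large, and let $1\le p<\infty$ and $q=2\lceil p/2\rceil$. Consider $L^p$ balls which are honest over $\mathcal G(\alpha,B)$, and their radii under $P$.*

*(i) There are such balls with radius $O_P(n^{-\gamma})$ on all admissible Besov balls if and only if $\alpha q\le1$.*

*(ii) If $\alpha q>1$, this radius is attainable on an admissible ball if and only if $s\le\alpha/\{2(\alpha q-1)\}$.*

*(iii) Let $\alpha q>1$, fix an integer $s_0\ge1$, and require (2.3) only for $f$ in the unit ball of $C^{s_0}[0,1]$. The radius $O_P(n^{-\gamma})$ is still unattainable, by a power of $n$, for all sufficiently large $s$.*

**Remark 3.1** Under (3.4) no estimator converges faster than $n^{-\gamma}$; see case (a) in section 4.5. Thus for $\alpha q\le1$ a valid error bound costs only a constant factor. The bound has no logarithmic term and the tuning does not use $\alpha$, a point raised in Remark 3.3 of Kulik and Raimondo (2009). Their sparse phase requires $\alpha p>2$, so it is absent in this range.

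**Remark 3.2** Some knowledge of the variance is indispensable. By (3.4), $X$ is the sum of two independent stationary Gaussian sequences, one of which has short memory and a fixed positive variance. If the variance were unknown, that sequence could be the regression function, and no honest radius could tend to zero at $f=0$.

### 3.3 Rate results with known covariances

Put $\Gamma_0(p,\gamma)=\min\{p\gamma,\ p/4,\ 1/2\}$.

**Theorem 3.4** *Let the error law $P$ be known. Assume (2.1), (3.4), and $v(\lambda)\le C|\lambda|^{\alpha-1}$ at all frequencies. For each $1\le p<\infty$ there are randomised $L^p$ balls, honest over $\{P\}$, such that*
$$\hat R^p=O_P\big(n^{-\Gamma_0(p,\gamma)}\big)$$
*on every admissible Besov ball. Conversely, the conclusion of theorem 3.3, with $\Gamma_0$ in place of $\Gamma$, holds for all balls honest over $\{P\}$. In particular, the radius $O_P(n^{-\gamma})$ is attainable on all admissible balls if and only if $\alpha\max(p,2)\le1$.*

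**Remark 3.3** We have $\Gamma<\Gamma_0$ exactly when $p$ and $1/(2\gamma)$ lie in the same open interval between consecutive positive even integers. Otherwise $\Gamma=\Gamma_0$, and knowing the variance is as good as knowing the whole covariance. Take for instance $p=3$ and $\alpha=0.3$. With known covariances the radius adapts to every admissible smoothness. With an arbitrarily small uncertainty $\eta$ about them, it adapts only up to $s=3/4$.

### 3.4 Connection with non-central limit theorems

The following comments explain the threshold and are not used in the proofs. Under (2.1) the average of $H_q(X_i)$ has order $n^{-\alpha q/2}$ when $\alpha q<1$ (Dobrushin and Major (1979), Taqqu (1979)). It has order $n^{-1/2}$ when $\alpha q>1$ (Breuer and Major (1983)). In the non-central regime its $q$th root is as small as the error of the sample mean, so it is negligible against every non-parametric rate.

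The restriction to even exponents has a different source. A smooth signal of energy $n^{-2\gamma}$ may be reinterpreted as low-frequency noise. Since the total variance is fixed, the same amount of high-frequency noise must then be reinterpreted as signal. This new signal need not be Gaussian. It goes unnoticed if its moments are Gaussian up to order $q-1$ and its $q$th moment is below $n^{-1/2}$. These constraints leave the $p$th moment free up to the limit set by Hölder's inequality, which is $n^{-\Gamma}$.

**Epilogue.** Long memory slows down estimation much more than it slows down the assessment of an estimator. Once $\alpha q\le1$, assessment is the easier task at every admissible smoothness. We have not made the constants in (3.2) explicit, and we have not treated $s\le1/2$ or non-Gaussian errors.

## 4 Appendix: proofs

Constants $c,C$ do not depend on $n$ and may vary between occurrences. In sections 4.1 and 4.2 they do not depend on $f$, and they depend on the error law and on $\alpha$ only through $B$. The letters $Z,Z_k,Z_k'$ denote standard normal variables.

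We use three standard facts about a centred Gaussian vector $X$ with unit variances and covariance matrix $\Sigma$; see e.g. Janson (1997).

- *Diagram formula.* $\mathrm E\prod_aH_{m_a}(X_{i_a})$ is the sum, over all pairings of half-edges in which vertex $a$ has degree $m_a$ and no loops occur, of the product of the covariances along the edges. In particular, $\mathrm EH_m(X_i)H_m(X_l)=m!\,\Sigma_{il}^m$.
- *Hypercontractivity.* For polynomials in $X$ of bounded degree, all moment norms are equivalent, with constants independent of the dimension.
- *Poincaré inequality.* $\mathrm{Var}\,F(X)\le\mathrm E\,\nabla F^\top\Sigma\nabla F$.

### 4.1 Moment bounds for local Hermite sums

Fix an even $q\ge 2$ and $1\le m\le q-1$. Write $w_i=(1+|i|)^{-\alpha}$ and $|e|_{I,\nu}=(|I|^{-1}\sum_{i\in I}|e_i|^\nu)^{1/\nu}$.

**Lemma 4.1** *If $|I|=M$ and $|e|_{I,q/(q-m)}\le1$, then*
$$M^{-2}\sum_{i,l\in I}|e_i||e_l|\,w_{i-l}^m\le2\Delta_{q-1}(M)^{2m}.$$

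*Proof.* Put $u=(q-1)/m\ge1$ and define $\nu$ by $2/\nu+1/u=2$. Since $2(q-1)\ge q$, we have $\nu\le q/(q-m)$, and so $\sum_I|e_i|^\nu\le M$. By Young's convolution inequality the double sum is at most
$$M^{2/\nu}\Big(\sum_{|i|<M}w_i^{q-1}\Big)^{1/u}\le M^{2/\nu}\big(2M\Delta_{q-1}(M)^{2(q-1)}\big)^{1/u}\le2M^2\Delta_{q-1}(M)^{2m}.\qquad\square$$

**Lemma 4.2** *For each dyadic cell $I$ let $e^I$ be deterministic with $|e^I|_{I,q/(q-m)}\le1$, and put*
$$\zeta_I=\Delta_{q-1}(|I|)^{-m}\,|I|^{-1}\sum_{i\in I}e_i^IH_m(X_i).$$
*For every even integer $\ell\ge 2$,*
$$\mathrm E\max_{0\le j\le J}2^{-j}\sum_{I\in\mathcal D_j}\zeta_I^\ell\le C(q,\ell,B).$$

*Proof.* By lemma 4.1 and hypercontractivity, each moment of $\zeta_I$ is bounded by a constant. For $I,I'\in\mathcal D_j$ of size $M$, write $\Delta=\Delta_{q-1}(M)$ and
$$G_{II'}=\nabla\zeta_I^\top\Sigma\nabla\zeta_{I'}=\frac{m^2}{\Delta^{2m}M^2}\sum_{i\in I,\,l\in I'}e_i^Ie_l^{I'}\rho_{i-l}H_{m-1}(X_i)H_{m-1}(X_l).$$
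We have $G_{II}\ge0$, $\mathrm EG_{II}=m\mathrm E\zeta_I^2\le C$ and $G_{II'}^2\le G_{II}G_{I'I'}$. Hypercontractivity therefore gives $\mathrm EG_{II'}^2\le C$ for all pairs.

Suppose now that $d\ge1$ cells of $\mathcal D_j$ lie between $I$ and $I'$. Expand $\mathrm EG_{II'}^2$ by the diagram formula, with vertices $i,i'\in I$ and $l,l'\in I'$. Count the factors $\rho_{i-l}$ and $\rho_{i'-l'}$ as edges, so that all four vertices have degree $m$. If $x$ edges join $i$ to $i'$, then $x$ edges join $l$ to $l'$, and $2(m-x)\ge2$ edges cross from $I$ to $I'$.

Each crossing edge contributes at most $B(dM)^{-\alpha}$ in absolute value. Moreover $M^{-\alpha}\le\min(w_{i-i'},w_{l-l'})$. Every diagram is thus bounded by $Cd^{-2\alpha}w_{i-i'}^mw_{l-l'}^m$. Applying lemma 4.1 twice gives $\mathrm EG_{II'}^2\le Cd^{-2\alpha}$.

Let $V_j=2^{-j}\sum_{I\in\mathcal D_j}\zeta_I^\ell$. By the Poincaré and Cauchy–Schwarz inequalities,
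$$\mathrm{Var}\,V_j\le\ell^22^{-2j}\sum_{I,I'}\mathrm E\,\zeta_I^{\ell-1}\zeta_{I'}^{\ell-1}G_{II'}\le C2^{-j}\sum_{d=0}^{2^j}(1+d)^{-\alpha}\le C2^{-j\alpha}.$$
Hence $\mathrm E\max_jV_j\le\max_j\mathrm EV_j+\sum_j(\mathrm{Var}\,V_j)^{1/2}\le C$. $\square$

### 4.2 Proof of theorem 3.1

Put $h=f-g$. The generating function of the Hermite polynomials gives
$$W_q(g)-\|h\|_q^q=\sum_{m=1}^q\binom qm\frac1n\sum_{i=1}^nh_i^{q-m}H_m(X_i).\tag{4.1}$$
The term $m=q$ does not involve $g$. It is centred, with variance at most $C\Delta_q(n)^{2q}$. With probability at least $1-\epsilon/2$ it is therefore at most $C\Delta_q(n)^q$ in absolute value.

**One cell.** If $g$ is a polynomial of degree less than $D$ on $I$, then $h^{q-m}$ restricted to $I$ belongs to the deterministic space
$$\mathcal E_I=\mathrm{span}\{(f_i^a\,i^l)_{i\in I}:0\le a\le q,\ 0\le l\le qD\}.$$
Its dimension is at most $d_0=(q+1)(qD+1)$. For each $1\le m<q$, choose an Auerbach basis of $\mathcal E_I$ for the norm $|\cdot|_{I,q/(q-m)}$. This is a basis of unit vectors whose coordinate functionals have norm one. Complete it with zero vectors to a list of length $d_0$, and let $\zeta_{I,m,a}$, $a\le d_0$, be the corresponding variables of lemma 4.2. Then, for every such $g$,
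$$\Big|\frac1{|I|}\sum_{i\in I}h_i^{q-m}H_m(X_i)\Big|\le|h|_{I,q}^{q-m}\,\Delta_{q-1}(|I|)^m\sum_a|\zeta_{I,m,a}|.$$

Put $\xi_I=1+\sum_{m,a}\zeta_{I,m,a}^q$, and let $g$ be piecewise polynomial on a dyadic partition $\mathcal P$. By Young's inequality for products, the terms $m<q$ of (4.1) add up, in absolute value, to at most
$$\tfrac12\|h\|_q^q+C\sum_{I\in\mathcal P}\frac{|I|}n\Delta_{q-1}(|I|)^q\,\xi_I.\tag{4.2}$$

**Comparison of scales.** Let $\omega=\max(2/3,1-1/B)<1$. For integers $T,M\ge1$ we claim that
$$T^{-\omega}\le\frac{\Delta_{q-1}(TM)^q}{\Delta_{q-1}(M)^q}\le CT^{-c}.\tag{4.3}$$
Write $S_a(M)=\sum_{i\le M}i^{-a}$, and take $a=\alpha(q-1)$. Monotonicity and grouping in blocks of $T$ give $S_a(TM)\ge\max(1,T^{1-a})S_a(M)$. The ratio in (4.3) is thus at least $T^{-(q/2)\min\{\alpha,1/(q-1)\}}\ge T^{-\omega}$.

For the upper bound take $a'=1/B\le\min(a,1/2)$. Since $i^{-a}/i^{-a'}$ is non-increasing,
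$$S_a(TM)/S_a(M)\le S_{a'}(TM)/S_{a'}(M)\le2T^{1-a'}.$$
This proves (4.3).

**All partitions.** Choose an integer $k$ with $1-1/k>\omega$. By lemma 4.2 and Markov's inequality, with probability at least $1-\epsilon/2$ we have $2^{-j}\sum_{I\in\mathcal D_j}\xi_I^k\le C$ for all $j$. Let $\mathcal P$ have at most $K$ cells. On this event, Hölder's inequality gives
$$2^{-j}\sum_{I\in\mathcal P\cap\mathcal D_j}\xi_I\le C\min(1,K2^{-j})^{1-1/k}.$$
By (4.3), the sum in (4.2) is at most
$$C\Delta_{q-1}(n/K)^q\Big\{\sum_{2^j\le K}(2^j/K)^c+\sum_{2^j>K}(2^j/K)^{\omega-1+1/k}\Big\}\le C\Delta_{q-1}(n/K)^q.$$
This proves (3.1). $\square$

### 4.3 Approximation on Besov balls

Let $f\in\mathcal B^s_{\pi,r}(A)$ with $s>1/\pi$, and let $D>s$ be an integer. Denote by $e(I)$ the error of best uniform approximation of $f$ on the interval $I$ by polynomials of degree less than $D$. Then
$$\sum_{I\in\mathcal D_j}e(I)^\pi\le C2^{-j(s\pi-1)}.\tag{4.4}$$
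To see this, recall Whitney's estimate (DeVore and Lorentz (1993)). It provides piecewise polynomials $Q_l$ on the dyadic intervals of length $2^{-l}$ with $\|f-Q_l\|_{L^\pi[0,1]}\le C2^{-ls}$. On each interval of length $2^{-l-1}$, the supremum of $|Q_{l+1}-Q_l|$ is at most $C2^{l/\pi}$ times its $L^\pi$ norm there. Write $f-Q_j=\sum_{l\ge j}(Q_{l+1}-Q_l)$ and apply Minkowski's inequality. The $1/\pi$th power of the left side of (4.4) is then at most $C\sum_{l\ge j}2^{-l(s-1/\pi)}$, as required.

Starting from $[0,1]$, bisect each interval which has $e(I)>K^{-s}$ and has not reached level $J$. By (4.4) the number of bisections is at most
$$\sum_j\min\{2^j,CK^{s\pi}2^{-j(s\pi-1)}\}\le CK.$$
Cells of level $J$ contain one design point and can be fitted exactly. After adjusting the constant,
$$\inf_{g\in\mathcal S(K,D)}\|f-g\|_\infty\le CK^{-s}.\tag{4.5}$$

An admissible ball is also bounded in $\mathcal B^{s'}_{2,\infty}$ for some $s'\in(1/2,1)$, by the usual embeddings. Applying (4.4) in that space with $D=1$ gives
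$$\sum_{I\in\mathcal D_j}\mathcal H_I(f)^2\le C,\qquad j<J.\tag{4.6}$$

### 4.4 Proof of theorem 3.2

**Coverage.** Whatever its mean, a Gaussian variable with standard deviation $\sigma$ lies in $[-x\sigma,x\sigma]$ with probability at most $x$. Take $x=\beta/4$, and use (2.2) and Markov's inequality. With probability at least $1-\beta/2$, at least half of the cells of size $M_0$ satisfy $\mathcal H_I(Y)^2\ge\beta^2M_0^{-\alpha}/(16B)$. In that case $\hat\alpha\le\alpha$, and so $\mathrm{pen}_{q,\hat\alpha}\ge\mathrm{pen}_{q,\alpha}$.

The events of theorem 3.1 with $\epsilon=\beta2^{-q-D}$ hold for all even $q$ and all $D$ with probability at least $1-\beta/2$. On the intersection of these events with the previous one, (3.1) gives $\|f-\hat g_q\|_q^q\le\hat T_q$ for all even $q$. The set defining $\hat f$ then contains $f$, so $\|\hat f-f\|_q^q\le2^q\hat T_q$. Since $p=(1-t)(q-2)+tq$, Hölder's inequality gives $\|\hat f-f\|_p\le\hat R_p$ for all $p$.

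**Size.** Let $f$ lie in an admissible ball. By (2.2), (4.6) and $n\le M_0^2\le2n$,
$$\mathrm E\hat E\le C(M_0^{-\alpha}+M_0/n)\le CM_0^{-\alpha}.$$
It follows that
$$n^{(\alpha-\hat\alpha)_+}\le\max\{1,32B\hat EM_0^\alpha/\beta^2\}^2=O_P(1).$$
Also $\mathrm{pen}_{q,\hat\alpha}\le n^{q(\alpha-\hat\alpha)_+/2}\,\mathrm{pen}_{q,\alpha}$.

Fix an even $q$ and an integer $D>s$. Evaluate (3.2) at the approximant in (4.5), and apply theorem 3.1 with arbitrarily small $\epsilon$. This gives
$$\hat T_q=O_P\Big(\min_K\big\{K^{-sq}+\Delta_{q-1}(n/K)^q\big\}+\Delta_q(n)^q\Big).$$
If $\alpha q>1$, the last term is $O(n^{-1/2})$. Otherwise it is $O(n^{-\alpha q/2}\sqrt{\log n})$, which is $o(n^{-q\gamma})$ because $\gamma<\alpha/2$. For the minimum there are two cases.

- If $\alpha(q-1)<1$, then $\Delta_{q-1}(M)\le CM^{-\alpha/2}$. The choice $K\asymp n^{\alpha/(2s+\alpha)}$ gives $O(n^{-q\gamma})$.
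- If $\alpha(q-1)\ge1$, then $\Delta_{q-1}(M)^{2(q-1)}\le\log(eM)/M$. Take $K\asymp n^{1/(2sq)}$, so that $K^{-sq}\asymp n^{-1/2}$. Up to a logarithmic factor, the other term is at most $n^{-(q-1/(2s))/(2(q-1))}$. It is $o(n^{-1/2})$ because $s>1/2$.

Thus $\hat T_q=O_P(n^{-\min(q\gamma,1/2)})$ for every even $q$, and the bound on $\hat R_p$ follows from its definition. $\square$

### 4.5 Least favourable pairs

Put $N_*=n^{\alpha/(2s+\alpha)}$, so that $n^{-\gamma}=N_*^{-s}=(N_*/n)^{\alpha/2}$. For $\alpha/(2s+\alpha)<\kappa\le1$, let $N=n^\kappa$ and define $\gamma_\kappa>0$ by
$$N^{-\gamma_\kappa}=(N_*/N)^{\alpha/2}.$$
Note that $\gamma_1=\gamma$.

**Proposition 4.1** *Under the assumptions of theorem 3.3, there is $c>0$ such that, for large $n$, one can construct on one probability space smooth random functions $f_0,f_1$ and error sequences $X^0,X^1$ with the following properties. Each $f_l$ is independent of $X^l$. The law of $X^0$ is $P$, and that of $X^1$ belongs to $\mathcal N_\eta(P)$. With probability at least $1-\epsilon$, we have $f_0\in\mathcal B^s_{\pi,r}(A)$, the two data vectors $f_l+X^l$ coincide, and*
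$$\|f_0-f_1\|_p^p\ge c\,(N/n)^{\alpha p/2}N^{-\Gamma(p,\gamma_\kappa)}.\tag{4.7}$$
*For each integer $s_0$, both functions have $C^{s_0}$ norm $O_P((N/n)^{\alpha/2}N^{s_0+1})$. If $\Gamma$ is replaced by $\Gamma_0$, the law of $X^1$ can be taken to be $P$.*

*Proof.* Let $\phi$ be a real even Schwartz function with $\int\phi^2=1$, whose Fourier transform is supported in $[-1,1]$. Put
$$F_N(x)=\sum_{k\in\mathbb Z}Z_k\phi(Nx-k),$$
with independent $Z_k$. By Poisson summation, $F_N$ is stationary with unit variance and covariance $\Phi(N(x-y))$, where $\Phi=\phi*\phi$. The spectral density of $(F_N(i/n))_i$ is at most $Cn/N$ and vanishes for $|\lambda|>N/n$. By (3.4), for a small constant $c_0$ we can therefore write
$$X^0=X'+\sigma F_N,\qquad \sigma=c_0(N/n)^{\alpha/2},\tag{4.8}$$
where $X'$ is stationary, Gaussian and independent of $F_N$. The same holds with $N_*$ in place of $N$, and with any smaller $c_0$.

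For an integer $D>s$, the $L^\pi[0,1]$ norms of $F_{N_*}$ and of its $D$th derivative are $O_P(1)$ and $O_P(N_*^D)$. Its modulus of smoothness of order $D$ at $\delta$ is thus at most $O_P(1)\min\{1,(N_*\delta)^D\}$, uniformly in $\delta$. Its Besov norm is therefore $O_P(N_*^s)$. If $c_1$ is small, then $c_1n^{-\gamma}F_{N_*}$ lies in $\mathcal B^s_{\pi,r}(A)$ with probability at least $1-\epsilon/3$.

**(a) Exchanging signal and noise.** Let $a=c_1n^{-\gamma}$, and let $F,F'$ be independent copies of $F_{N_*}$. Use (4.8) at scale $N_*$ to set
$$f_0=aF,\quad X^0=X'+aF',\qquad f_1=aF',\quad X^1=X'+aF.$$
The data coincide and both error laws equal $P$. The variable $\|F-F'\|_1$ has a fixed positive mean and variance $O(1/N_*)$. Hence $\|f_0-f_1\|_p\ge cn^{-\gamma}$ with probability tending to one. This is (4.7) with $p\gamma_\kappa$ in place of $\Gamma$.

**A general scheme.** Let $0\le a\le b\le\sigma$ and $a<\sigma$. Let $\nu$ be a symmetric law on $[-b,b]$ which gives mass $\tau$ to $\{-b,b\}$. Take independent variables $u_k$, with law $\nu$ for $1\le k\le N$, and centred normal with variance $a^2$ for the other $k$. Let $X^0$ be as in (4.8), and set
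$$f_0=aF_{N_*},\qquad f_1=\sum_ku_k\phi_k,\qquad X^1=X'+aF_{N_*}+\sqrt{\sigma^2-a^2}\sum_kZ_k'\phi_k,$$
where $\phi_k(x)=\phi(Nx-k)$ and the $Z'_k$ are independent of each other and of $(u_k)$. The data coincide when
$$(\sigma Z_k)_k=\big(u_k+\sqrt{\sigma^2-a^2}\,Z_k'\big)_k .$$
We couple these two sequences maximally, independently of $X'$ and $F_{N_*}$, which are themselves independent.

We shall take either $a=0$ or $a=c_1n^{-\gamma}$. In the first case $X^1$ has law $P$. In the second, its covariance at lag $m$ differs from that of $P$ by
$$a^2\{\Phi(mN_*/n)-\Phi(mN/n)\}.$$
This vanishes at $m=0$ and decays faster than any power of $m$. Its absolute value is at most $Cc_1^2(n/N_*+m)^{-\alpha}$. So the law of $X^1$ belongs to $\mathcal N_\eta(P)$ when $c_1$ is small.

Let $u\sim\nu$ be independent of $Z$. The generating function of the Hermite polynomials shows that
$$\mathrm EH_k\big((u+\sqrt{\sigma^2-a^2}Z)/\sigma\big)=\sigma^{-k}\mathrm E(u+\mathrm iaZ)^k.$$
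By Parseval's identity, the chi-square divergence of one coordinate from its Gaussian counterpart is
$$\chi^2=\sum_{k\ge1}\frac{\{\mathrm E(u+\mathrm iaZ)^k\}^2}{\sigma^{2k}\,k!}.\tag{4.9}$$
The odd terms vanish. The coupling fails with probability at most $\{(1+\chi^2)^N-1\}^{1/2}$. This is below $\epsilon/3$ if $N\chi^2$ is small enough.

We next show that, if $N\tau\to\infty$, then with probability tending to one
$$\|f_1-f_0\|_p^p\ge c\tau b^p.\tag{4.10}$$
Put $s_k=\mathrm{sign}(u_k)\mathbb I\{|u_k|=b\}$ and $\Psi=\sum_{1\le k\le N}s_k\phi_k$. We have
$$|\langle\phi_k,\phi_l\rangle|\le\frac C{N(1+|k-l|)^2},\qquad\|\phi_k\|_1\le\frac CN,\qquad\sum_{1\le k\le N}\|\phi_k\|_2^2\to1.$$
By independence and symmetry, $\langle f_1-f_0,\Psi\rangle$ has mean $\tau b(1+o(1))$. Its diagonal part, its off-diagonal part and $\langle f_0,\Psi\rangle$ each have variance at most $C\tau b^2/N$. It therefore exceeds $\tau b/2$ with probability tending to one. In addition $\|\Psi\|_\infty\le C$, and $\|\Psi\|_1\le C\tau$ with probability tending to one. Hölder's inequality now gives $\tau b/2\le C\tau^{1-1/p}\|f_1-f_0\|_p$, which is (4.10).

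**(b) A dense perturbation.** Take $a=0$, $\tau=1$ and $b=c\sigma N^{-1/4}$. By (4.9), $\chi^2\le C(b/\sigma)^4$, so $N\chi^2$ is small when $c$ is small. Then (4.10) gives (4.7) with $p/4$ in place of $\Gamma$.

**(c) A sparse perturbation.** Take $a=0$, $b=\sigma$ and $\tau=cN^{-1/2}$, and put the remaining mass of $\nu$ at zero. Then $\chi^2\le C\tau^2$, and we obtain (4.7) with $1/2$ in place of $\Gamma$.

Cases (a), (b) and (c) prove the statement about $\Gamma_0$. They also prove the statement about $\Gamma$, except when
$$q\ge4,\qquad(q-2)\gamma_\kappa<\tfrac12<q\gamma_\kappa.\tag{4.11}$$

**(d) Moving variance between frequencies.** Assume (4.11). Take $a=c_1n^{-\gamma}$, so that $a/\sigma\asymp N^{-\gamma_\kappa}$. For small constants $c_2,c_3$, define $b$ and $\tau$ by
$$\tau b^{q-2}=c_2a^{q-2},\qquad\tau b^q=c_3\sigma^qN^{-1/2}.\tag{4.12}$$
By (4.11), $b/a\to\infty$ and $b/\sigma\to0$. In particular $\tau\to0$, while $N\tau\ge c_3N^{1/2}\to\infty$.

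Let $\pm x_1,\dots,\pm x_{q/2}$ be the nodes of the $q$-point Gauss–Hermite quadrature. We give mass $\tau$ to the pair $\pm b$ and mass $\omega_l$ to the pair $\pm ax_l$, where
$$\sum_{l=1}^{q/2}\omega_lx_l^k=\mathrm EZ^k-\tau(b/a)^k,\qquad k=0,2,\dots,q-2.$$
This is a fixed non-singular Vandermonde system. Without the last term its solution consists of the positive quadrature weights. Since $0\le\tau(b/a)^k\le c_2$, the solution remains positive for small $c_2$. We obtain a symmetric probability law $\nu$ whose moments agree with those of $aZ$ up to order $q-1$.

For independent $Z,Z'$ we have $\mathrm E(Z'+\mathrm iZ)^k=0$ for all $k\ge1$. Hence the terms $k<q$ of (4.9) vanish. For even $k\ge q$,
$$|\mathrm E(u+\mathrm iaZ)^k|\le2^k\{(Ca)^k+\tau b^k+a^k\sqrt{k!}\}.$$
Since $a/\sigma\to0$ and $b\le\sigma$, summation gives
$$N\chi^2\le CN\{(a/\sigma)^{2q}+\tau^2(b/\sigma)^{2q}\}=o(1)+Cc_3^2,$$
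which is as small as required. Finally, by (4.12),
$$\tau b^p=(\tau b^{q-2})^{1-t}(\tau b^q)^t\asymp\sigma^pN^{-(1-t)(q-2)\gamma_\kappa-t/2}.$$
Together with (4.10), this proves (4.7).

In all four cases, the derivatives of order $l$ of $f_0$ and $f_1$ have second moments at most $C(N/n)^\alpha N^{2l}$ at each point. The bound on the $C^{s_0}$ norms follows from Sobolev's inequality. $\square$

### 4.6 Proof of theorem 3.3 and corollary 3.1

Apply proposition 4.1 with $\kappa=1$, and compute the confidence ball from both data vectors with the same randomisation. By honesty and independence, the ball computed from $f_l+X^l$ contains $f_l$ with probability at least $1-\beta$.

With probability at least $1-2\beta-\epsilon$, the two balls therefore coincide and contain both functions, $f_0$ lies in the Besov ball, and (4.7) holds. On this event $2\hat R\ge\|f_0-f_1\|_p$. Conditioning on $f_0$ proves theorem 3.3. The same argument with $\Gamma_0$ proves the lower bound in theorem 3.4.

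For the corollary, a change of at most $\eta(1+m)^{-\alpha}$ in the covariances changes $\mathrm{Var}\,\mathcal H_I(X)$ by at most $C\eta|I|^{-\alpha}$. Thus $\mathcal N_\eta(P)\subset\mathcal G(\alpha,B)$ for large $B$ and small $\eta$. Moreover $\Gamma(p,\gamma)\le p\gamma$, with equality if and only if $q\gamma\le1/2$, that is, $s(\alpha q-1)\le\alpha/2$. Parts (i) and (ii) now follow from theorems 3.2 and 3.3.

For (iii), choose $\kappa>0$ with $\kappa(s_0+1+\alpha/2)<\alpha/2$. As $s\to\infty$ we have $\alpha/(2s+\alpha)\to0$ and $\gamma_\kappa\to\alpha/2$. For large $s$, proposition 4.1 therefore applies and $q\gamma_\kappa>1/2$. Both functions lie in the unit ball of $C^{s_0}$ with probability tending to one, so the argument above remains valid. The right side of (4.7) equals
$$c\,n^{-p\gamma}N^{p\gamma_\kappa-\Gamma(p,\gamma_\kappa)},$$
and the exponent of $N$ is positive. $\square$

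### 4.7 Proof of the upper bound in theorem 3.4

We begin with four reductions.

- We may assume $p\ge2$, since an $L^2$ ball serves for $p<2$.
- We may assume $\pi\le2$, since an admissible ball with $\pi>2$ is contained in one with $\pi=2$ and the same $s$.
- We may assume $\alpha p\le2$. Only the upper bound on $v$ will be used, and it persists when $\alpha$ is lowered to $2/p$. At that value $p\gamma=2s/(2s+2/p)>1/2$, so $\Gamma_0$ is unchanged.
- It suffices to treat $s<D$ for a fixed integer $D$. One then constructs a ball with error probability $\beta2^{-D}$ for each $D\le n$ and keeps the one with the smallest radius.

**Sequence model.** Let $\mathcal V_j$ be the space of vectors which are polynomials of degree less than $D$ on each cell of $\mathcal D_j$, and let $\mathcal V_{-1}=\{0\}$. In $\mathcal V_j\ominus\mathcal V_{j-1}$ choose an orthogonal basis of vectors $\psi$ with $\|\psi\|_2^2=2^{-j}$. For $j\ge1$, take each of them supported in one cell of $\mathcal D_{j-1}$. We omit the levels at which this space is trivial; the others have dimension of order $2^j$.

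Equivalence of norms for polynomials gives $\|\psi\|_\infty\le C$. Writing $\mathrm{av}$ for the average over level $j$, we obtain
$$\Big\|\sum_\psi a_\psi\psi\Big\|_p\le C(\mathrm{av}|a_\psi|^p)^{1/p}.\tag{4.13}$$

The coefficients of a vector $y$ are $2^j\langle y,\psi\rangle$. With $M=n2^{-j}$, we claim that the covariance matrix of the level-$j$ coefficients of $X$ is at most $CM^{-\alpha}$ times the identity. Let $w=M^{-1}\sum a_\psi\psi$, so that $\sum w_i^2=M^{-1}\sum a_\psi^2$. For $j\ge1$, the vector $w$ sums to zero on each cell of size $2M$. The Euclidean norm of its sequence of partial sums is thus at most $2M$ times that of $w$. Hence
$$\mathrm{Var}\sum_iw_iX_i\le CM^{1-\alpha}\int\{1+(M\lambda)^{-2}\}|\widehat w(\lambda)|^2d\lambda\le CM^{1-\alpha}\sum_iw_i^2.$$
For $j=0$ the same final bound follows by using $|\widehat w|^2\le n\sum w_i^2$ on $|\lambda|\le1/n$. This proves the claim.

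Since the covariance is known, we can add independent Gaussian noise to make the coefficients within each level independent with equal variances. By further randomisation we split them into three independent copies. After division by $\sigma_j=C(2^j/n)^{\alpha/2}$, we have at each level three independent vectors $y^{(1)},y^{(2)},y^{(3)}$ with law $\mathcal N(u,\mathrm{Id})$, where $\sigma_ju$ is the coefficient vector of $f$. Independence between levels is not needed.

**Estimation.** Put $S_j=\mathrm{av}(1-e^{-u^2/4})\asymp\mathrm{av}\min(u^2,1)$. If $f$ is in the Besov ball, then (4.4) and $\pi(s+\alpha/2)\ge1+\alpha/2$ give
$$S_j\le C\min\{1,\mathrm{av}|u|^\pi\}\le C\min\{1,(N_*/2^j)^{1+\alpha/2}\}.\tag{4.14}$$
Let $\hat S_j\le1$ be the maximum of $2^{-j/2}$ and the unbiased estimator $\mathrm{av}\{1-\sqrt2\exp(-(y^{(1)})^2/2)\}$. The latter has variance $O(2^{-j})$. Fix $\delta\in(0,1)$ with $(1-\delta)(1+\alpha/2)>1$. Then
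$$\mathrm E\hat S_j\le S_j+C2^{-j/2},\qquad S_j\,\mathrm E\hat S_j^{-\delta}\le CS_j^{1-\delta}.$$
The second inequality is immediate if $S_j\le2^{-j/2}$. Otherwise it follows from $\Pr(\hat S_j<S_j/2)\le C2^{-j}S_j^{-2}$.

Let $\hat u$ be obtained by hard thresholding $y^{(2)}$ at $\Lambda=\hat S_j^{-\delta/p}\ge1$, and put $d=u-\hat u$. Treating $|u|\le\Lambda/2$ and $|u|>\Lambda/2$ separately, we find for each coordinate
$$\mathrm E(d^2+|d|^p\mid\Lambda)\le C\{\Lambda^p\min(u^2,1)+\Lambda^{-p/\delta}\}.$$
Consequently
$$\mathrm E\,\mathrm{av}(d^2+|d|^p)\le C(S_j^{1-\delta}+2^{-j/2}).\tag{4.15}$$

**Radius.** Put $U_j=\mathrm{av}|y^{(3)}-\hat u|^p-\mathrm E|Z|^p$, and let $\mu_j$ be its conditional mean given $\hat u$. The even function $x\mapsto\mathrm E|x+Z|^p$ has second derivative of order $1+|x|^{p-2}$. Hence $\mu_j\asymp\mathrm{av}(d^2+|d|^p)$. By the Poincaré inequality, the conditional variance of $U_j$ is at most
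$$C2^{-j}\,\mathrm{av}(1+|d|^{2p-2})\le C\big(2^{-j}+\mu_j^{2-2/p}2^{-2j/p}\big).$$

Let $z_j=(2/\beta)^{1/2}(1+J-j)$, so that $\sum_jz_j^{-2}<\beta$. By the inequalities of Chebyshev and Young, for every $f$, with probability at least $1-\beta$,
$$|U_j-\mu_j|\le\mu_j/2+Cz_j^p2^{-j/2}\quad\text{for all }j.$$
Let $\hat f$ have coefficients $\sigma_j\hat u$. By (4.13), the ball with centre $\hat f$ and radius
$$\hat R=C\sum_j\sigma_j\{(U_j)_++z_j^p2^{-j/2}\}^{1/p}$$
is honest.

The variance bound also gives $\mathrm E(U_j)_+\le C(\mathrm E\mu_j+2^{-j/2})$. By (4.15) and Jensen's inequality,
$$\mathrm E\hat R\le C\sum_j\sigma_jS_j^{(1-\delta)/p}+Cn^{-\alpha/2}\sum_jz_j2^{j(\alpha-1/p)/2}.$$
By (4.14) and $\alpha p\le2$, the terms of the first sum are bounded by a sequence which decreases geometrically on both sides of $2^j=N_*$. That sum is therefore $O(n^{-\gamma})$. The second expression is $O(n^{-1/(2p)})$ if $\alpha p>1$. Otherwise it is $O(n^{-\alpha/2}\log^2n)=o(n^{-\gamma})$. Hence $\hat R^p=O_P(n^{-\min(p\gamma,1/2)})$, as required.

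Finally, $\Gamma_0=p\gamma$ if and only if $\gamma\le1/\{2\max(p,2)\}$. Since $\gamma$ increases to $\alpha/2$ with $s$, the last assertion of the theorem follows. $\square$
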